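# String Stability and the LWR Limit of Vehicular Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether string stability is enough to make a long platoon obey the Lighthill–Whitham–Richards (LWR) model. The vehicles use identical predecessor-following controllers, which are continuously differentiable in the two measured speeds and command less acceleration when both speeds increase equally. We prove that $L_1$ string stability, at every equilibrium and for all predecessor speeds between zero and the speed limit, forces convergence to the LWR entropy solution. This holds for an open road starting at equilibrium, with an error estimate, and for a ring-road starting on the fundamental diagram. The data may be large, provided that the speeds stay away from zero and from the speed limit. For every $p\in(1,+\infty]$ the corresponding statement is false, even for safe and globally stable controllers. For $p=2$ there is a counterexample for every spacing policy in the class introduced by Karafyllis, Theodosis and Papageorgiou.

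## 1. Introduction

An adaptive cruise controller is judged at two scales. At the scale of single vehicles it should be safe, stable and string stable. At the scale of the road, its spacing policy is inserted into the LWR model [19], [22] in order to predict flows and waves.

Karafyllis, Theodosis and Papageorgiou [13] formulated requirements at both scales and designed a nonlinear controller that meets them. Their string stability requirement, adapted from [21], asks for an $L_p$ estimate for *some* $p\in[1,+\infty]$; see also [14]. A separate Fundamental Diagram Requirement asks for an exponentially attracting manifold on which speed is a function of spacing. They caution that, without such a fundamental diagram, the passage to the LWR model is in doubt. This raises a question: can string stability alone justify the LWR model, and does the exponent $p$ matter?

Rigorous derivations of the LWR model use the structure of particular equations. First-order models are treated in [2], [5], [6], [10]. For vehicles with inertia, the closest result is that of Forcadel and Salazar [9]. They homogenize the optimal velocity model when the sensitivity is large enough to give a comparison principle. Many-particle limits of other specific second-order models appear in [25], [26], and continuum models are formally associated with car-following laws in [12], [18].

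For conservation laws, it is known that one entropy inequality can select the entropy solution when the flux is convex [4], [20]. It is also known that nonconvex fluxes admit nonclassical shocks [11], [17]. Traveling waves of the optimal velocity model were explored numerically in [1]. We know of no earlier result that derives the LWR model from an input-output property of an otherwise unspecified controller.

For the regular controllers defined in Section 2, we obtain the following.

1. $L_1$ string stability implies convergence to the LWR entropy solution, when each vehicle starts at an equilibrium and the data lie in a compact range of speeds. No comparison principle, invariant manifold, convexity or smallness is assumed.
2. No exponent $p>1$ has this consequence. Even $L_2$ and $L_\infty$ string stability together, the two properties established in [13], do not suffice.
3. For every spacing policy of [13], there are a safe, globally stable, $L_2$ string stable controller and an equilibrium from which no maneuver of the leader produces a wave as fast as the LWR model predicts.

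The first result rests on two observations. The $L_1$ estimates at all equilibria are a microscopic form of Kruzhkov's entropy inequalities [15]. They are also automatically strict, and this drives the platoon to its fundamental diagram. The proof borrows the concatenation arguments of dissipativity theory [24], needle variations from optimal control, and the methods of Kuznetsov [16] and DiPerna [7].

Section 2 sets up the problem. Sections 3 and 4 state the positive and the negative results, and Section 5 gives examples. The proofs are collected in Section 6, and Section 7 lists open questions.

**Notation.**

* $x_+=\max(x,0)$, and $|K|$ is the length of an interval $K$.
* $\|\cdot\|_{[0,t],p}$ is the $L_p$ norm on $[0,t]$, and $TV(b)$ is the total variation of $b$.
* $C$ denotes constants that may change from line to line. They never depend on the number $n$ of vehicles.

## 2. Motivation

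We study the platoon

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=F(s_i,v_{i-1},v_i),\qquad i=1,\dots,n, \tag{2.1}$$

with spacings $s_i$ and speeds $v_i$. On an open road $v_0$ is the speed of the leader. On a ring-road of length $L$ we have $v_0=v_n$ and $\sum s_i=L$. A single vehicle whose predecessor has speed $w$ obeys

$$\dot s=w-v,\qquad \dot v=F(s,w,v). \tag{2.2}$$

The spacing policies are those of [13]. Let $\lambda>a>0$ and $k>g_{\max}>0$, and let $g$ be locally Lipschitz with

$$g=0\text{ on }(-\infty,\lambda],\qquad 0<g\le g_{\max}\text{ on }(\lambda,\infty),\qquad v_{\max}:=\int_\lambda^\infty g<k(\lambda-a). \tag{2.3}$$

Put $G(s)=\int_\lambda^s g$, and let $S:(0,v_{\max})\to(\lambda,\infty)$ be its inverse. Every such $G$ is neither convex nor concave on $(\lambda,\infty)$. We write

$$r=w-v,\qquad z=G(s)-v,$$

and $r_i,z_i$ for the same quantities of vehicle $i$. The controller of [13] is

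$$F_0=g(s)r+(k-g(s))z. \tag{2.4}$$

It gives $\dot z=-(k-g(s))z$, so the manifold $z=0$ is invariant and attracting. We do not assume this property.

**Definition 1.** *A locally Lipschitz controller $F:\mathbb R^3\to\mathbb R$ is **regular** if, on $\Omega=(\lambda,\infty)\times(0,v_{\max})^2$, the derivatives $F_w,F_v$ exist and are continuous, and*

$$F(s,G(s),G(s))=0,\qquad F_w+F_v<0.$$

The inequality holds for the whole family of safe controllers in [13, Theorem 1]. By an *equilibrium* we mean a state $(S(c),c)$ with $c\in(0,v_{\max})$. We recall four requirements from [13].

1) <u>Safe operation.</u> The inequalities $0<v_i<v_{\max}$ and $s_i>a+k^{-1}(v_i-v_{i-1})_+$, $i=1,\dots,n$, persist for all time if they hold initially. This is required on the ring-road, and on the open road for all leaders in
$$J=\{v_0\in C^1:\ 0<v_0<v_{\max},\ \dot v_0\ge-kv_0\}.$$

2) <u>Bounded acceleration.</u> $|F|\le kv_{\max}$ for $s>a$ and $v,w\in(0,v_{\max})$.

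3) <u>Stability.</u> On the closure of the safe set, uniform flow is globally asymptotically and locally exponentially stable behind a leader of constant speed. It is globally exponentially stable on every ring-road with $L>n\lambda$.

4) <u>$L_p$ string stability.</u> For every $c\in(0,v_{\max})$ and $q>0$ there is a continuous function $\beta$ with $\beta(0)=0$ such that
$$\|v-c\|_{[0,t],p}\le(1+q)\|w-c\|_{[0,t],p}+\beta\big(s(0)-S(c),v(0)-c\big) \tag{2.5}$$
for all $t\ge0$ and all solutions of (2.2) with safe initial state and $C^1$ input with values in $(0,v_{\max})$.

In (2.5) we include every equilibrium, and we do not restrict the input to $J$. A regular controller that meets requirements 1–3 will be called **admissible**.

Label vehicle $i$ by $y=i/n$ and divide time by $n$. The LWR model for the speed $U(y,t)$ then takes the Lagrangian form (see [23])

$$\partial_yU+\partial_tS(U)=0,\qquad U(0,t)=b(t),\qquad y\ge0,\ t\in\mathbb R. \tag{2.6}$$

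Throughout, $K\subset(0,v_{\max})$ is a compact interval and $v^*\in K$. The function $b:\mathbb R\to K$ has bounded variation and equals $v^*$ for $t<0$.

We use the following standard facts [3], [15]. Problem (2.6) has a unique entropy solution. It takes values in $K$, equals $v^*$ for $t<0$, satisfies $TV(U(y,\cdot))\le TV(b)$, and is Lipschitz in $y$ for the $L_1$ distance. For $c\in K$, $y_1<y_2$ and $0\le\varphi\in C_c^1(\mathbb R)$,

$$\int\varphi\,\big(|U(y_2,t)-c|-|U(y_1,t)-c|\big)dt\le\int_{y_1}^{y_2}\!\!\int\varphi'\,|S(U)-S(c)|\,dt\,dy. \tag{2.7}$$

**Definition 2.** *A controller is **LWR-consistent** if the following holds for all such $K,v^*,b$. Start each platoon at $s_i=S(v^*)$, $v_i=v^*$, behind a leader $v_0^n\in J$ with values in $K$. If $v_0^n(n\,\cdot)\to b$ locally in $L_1$ on $[0,\infty)$, then for every $T>0$*

$$\max_{1\le i\le n}\int_0^T|v_i(nt)-U(i/n,t)|\,dt\to0 .$$

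## 3. $L_1$ String Stability and the LWR Model

We need only the following consequence of (2.5) with $p=1$, obtained by starting at the equilibrium and letting $q\to0$.

**(H)** *For every $c\in(0,v_{\max})$ and every $C^1$ input with values in $(0,v_{\max})$, the solution of (2.2) that starts at $(S(c),c)$ satisfies $\int_0^t|v-c|\le\int_0^t|w-c|$ as long as it exists.*

**Theorem 1 (LWR Limit on an Open Road).** *Let $F$ be regular and satisfy (H), let $U$ be the entropy solution of (2.6), and let $T>0$. There is a constant $C$, depending only on $F,G,K,T$ and $TV(b)$, with the following property. For every $n$ and every continuous leader $v_0$ with values in $K$, the solution of (2.1) with $s_i(0)=S(v^*)$, $v_i(0)=v^*$ exists for all time, has $(s_i,v_i)\in S(K)\times K$, and satisfies*

$$\frac1n\sum_{i=1}^n\int_0^T\big|v_i(nt)-G(s_i(nt))\big|\,dt\le Cn^{-1/4}, \tag{3.1}$$

$$\max_{1\le i\le n}\int_0^T|v_i(nt)-U(i/n,t)|\,dt\le\int_0^{T+1}|v_0(nt)-b(t)|\,dt+Cn^{-1/8}. \tag{3.2}$$

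*In particular, $F$ is LWR-consistent.*

Estimate (3.1) is an averaged form of the Fundamental Diagram Requirement of [13], obtained here as a conclusion. Hypothesis (H) contains no margin, and it compares a trajectory only with equilibria, never with another nonconstant trajectory.

The same hypothesis on a single vehicle also settles the ring-road.

**Theorem 2 (LWR Limit on a Ring-Road).** *Let $F$ be regular and satisfy (H). For each $n$, consider a ring-road with $v_i(0)=G(s_i(0))\in K$, and suppose that $s_{\lceil ny\rceil}(0)\to\bar s_0(y)$ in $L_1(0,1)$. Let $\bar s$ be the entropy solution, 1-periodic in $y$, of*

$$\partial_t\bar s+\partial_yG(\bar s)=0,\qquad \bar s(y,0)=\bar s_0(y).$$

*Then $s_{\lceil ny\rceil}(nt)\to\bar s$ and $v_{\lceil ny\rceil}(nt)\to G(\bar s)$ in $L_1((0,1)\times(0,T))$ for every $T>0$.*

## 4. String Stability with $p>1$

**Theorem 3 (Failure for Every $p>1$).** *Let $1<p<\infty$. There are $g,k$ satisfying (2.3) and an admissible $C^\infty$ controller that is $L_p$, $L_2$ and $L_\infty$ string stable, even with $q=0$, but is not LWR-consistent. It coincides with (2.4) outside a compact set on which $w>v$.*

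**Corollary.** *Let $p\in[1,+\infty]$. The statement "for all $g,k$ satisfying (2.3), every admissible $L_p$ string stable controller is LWR-consistent" is true if and only if $p=1$.*

A stable linear time-invariant system with one input and one output has equal $L_1$ and $L_\infty$ gains. The distinction between $p=1$ and $p=\infty$ is therefore a nonlinear effect.

Theorem 3 uses a specially constructed policy and leader. For $p=2$ neither is needed.

**Theorem 4 (Slow Waves for Every Spacing Policy).** *Let $g,k$ satisfy (2.3). There are $\varepsilon\in(0,1)$, a positive Lipschitz function $\mu$ and an equilibrium $(s^*,v^*)$ such that*

$$F=\mu(s)\,(G(s)-v)+(1-\varepsilon)\,g(s)\,(w-v) \tag{4.1}$$

*is admissible, is $L_2$ string stable with $q=0$, and has the following property. Put*

$$\gamma=\max_{s>s^*}\frac{G(s)-v^*}{s-s^*}. \tag{4.2}$$

*There are $\tau>1/\gamma$ and $C>0$ such that, for every $n$ and every continuous leader with values in $(0,v_{\max})$, the platoon that starts at $(s^*,v^*)$ satisfies*

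$$\Big|\int_0^t(v_i-v^*)\Big|\le C\qquad\text{for }0\le t\le i\tau,\quad i=1,\dots,n. \tag{4.3}$$

*LWR-consistency fails even for leaders $v_0^n(t)=b(t/n)$ with $b$ smooth and nondecreasing.*

The LWR model predicts a shock that passes $\gamma$ vehicles per unit time. By (4.3), no macroscopic wave from this equilibrium passes more than $1/\tau<\gamma$. The predicted position of the last vehicle is then wrong by an amount proportional to $n$. The controller (4.1) belongs to the family considered in [13, Theorem 1].

## 5. Illustrative Examples

**Example 1.** Suppose that the manifold $z=0$ is invariant, as it is for (2.4). On it, $s-S(c)$ and $v-c$ have the same sign. Hence $\frac{d}{dt}|s-S(c)|\le|w-c|-|v-c|$ almost everywhere, and (H) holds.

**Example 2.** Let $F=\alpha z+\beta r$, where the gains may depend on $(s,w,v)$ and satisfy

$$0\le\beta\le2g_{\max},\qquad \alpha+2\beta\ge4g_{\max}.$$

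To verify (H), set $m=2g_{\max}$, $\xi=s-S(c)-(v-c)/m$ and $W=|v-c|/m+|\xi|$. If $v-c$ and $\xi$ have the same sign, then $\dot W=\pm r\le|w-c|-|v-c|$. If $v\le c$ and $\xi\ge0$, then $z\ge(c-v)/2$, so that

$$F\ge(m-\beta)(c-v)+\beta r\ge m\min(c-v,r),$$

$$\dot W=r-2F/m\le r-2\min(c-v,r)=|w-c|-|v-c|.$$

The remaining case is symmetric.

With $\beta=0$ and constant $\alpha\ge4g_{\max}$, this is the optimal velocity model in the monotone regime of [9]. We may also take $\alpha=4g_{\max}$ and any $C^1$ function $\beta(r)$ with values in $[0,2g_{\max}]$. This controller is regular, and $F_w=(r\beta)'$ can be negative. A faster predecessor can then produce a slower follower, so the order of trajectories is not preserved. Theorems 1 and 2 still apply.

## 6. Proofs of Main Results

In Lemmas 1–4, $F$ is regular and satisfies (H). A *motion* is a solution of (2.2) on a compact time interval, with piecewise continuous $w$, for which $(s,w,v)$ stays in a compact subset of $\Omega$. Approximating inputs in $L_1$ extends (H) to motions. Define

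$$\Delta_c[t_1,t_2]=\int_{t_1}^{t_2}\big(|w-c|-|v-c|\big)dt-|s(t_2)-S(c)|+|s(t_1)-S(c)|.$$

This quantity is additive over time intervals.

We construct motions by prescribing the spacing. Put $f(s,r,v)=F(s,v+r,v)$. Given a continuous, piecewise $C^1$ function $s$, solve

$$\dot v=f(s,\dot s,v),\qquad w=v+\dot s. \tag{6.1}$$

On each compact subset of $\Omega$, the function $f$ is Lipschitz and $f_v=F_w+F_v$ is bounded above by a negative constant.

**Lemma 1.** *A motion that starts at any equilibrium satisfies $\Delta_c\ge0$ for every $c\in(0,v_{\max})$. If the initial equilibrium speed and the input lie in $K$, the solution remains in $S(K)\times K$.*

**Proof.** We first show that any state in $(\lambda,\infty)\times(0,v_{\max})$ can be transferred arbitrarily close to any equilibrium, with $|\Delta_c|$ arbitrarily small.

Hold $s$ constant in (6.1). Then $w=v$, $\Delta_c=0$, and $v$ tends monotonically to $G(s)$. Once $|z|\le\epsilon$, move $s$ to its target at the rate $\pm\epsilon$. During this ramp $\frac d{dt}|z|\le-\mu|z|+C\epsilon$ for some $\mu>0$, so $|z|\le C\epsilon$. Outside a range of spacings of length $O(\epsilon)$ around $S(c)$, the numbers $w-c$, $v-c$ and $s-S(c)$ have the same sign, and $\Delta_c$ does not change. Inside that range it changes at a rate of at most $2|\dot s|$. Thus $|\Delta_c|\le C\epsilon$.

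Now take a motion that starts at an equilibrium $E$. Append a transfer to a state near $(S(c),c)$. Precede the resulting input by a transfer from $(S(c),c)$ to a state near $E$. By continuous dependence, we obtain a motion from $(S(c),c)$ whose $\Delta_c$ is arbitrarily close to the original one, and whose final spacing $s_{\rm end}$ is arbitrarily close to $S(c)$. For this motion (H) gives $\Delta_c\ge-|s_{\rm end}-S(c)|$. This proves the first claim.

For the second claim let $c=\max K$. From $|x|=2x_+-x$ and $\dot s=w-v$ we get

$$0\le\Delta_c[0,t]=-2\int_0^t(v-c)_+-2\big(s(t)-S(c)\big)_+$$

as long as the solution is a motion. The argument for $\min K$ is symmetric. Hence the solution never leaves $S(K)\times K$. ◁

A *$K$-motion* is a motion that starts at time $0$ at an equilibrium with speed in $K$ and has its input in $K$. Fix a compact convex neighborhood $Q\subset\Omega$ of $S(K)\times K\times K$. On $Q$, let $f$ be $\Lambda$-Lipschitz with $f_v\le-\mu<0$.

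**Lemma 2.** *Every $K$-motion satisfies $\Delta_c[t_1,t_2]\ge-C|z(t_1)|$ for $c\in K$ and $0\le t_1\le t_2$, where $C$ depends only on $F,G,K$.*

**Proof.** Let $e=(e_1,e_2)$ with $|e|\le\epsilon_0$. Start (6.1) at time $t_1$ from the state $(s(t_1),v(t_1))+e$, with spacing $\tilde s(t)=s(t)+e_1\exp(t_1-t)$. Then

$$\tfrac d{dt}|\tilde v-v|\le-\mu|\tilde v-v|+C|e|\exp(t_1-t).$$

The two triples therefore differ by $O(|e|)$ in both $L_\infty$ and $L_1$, uniformly in $t_2$. For small $\epsilon_0$ the new triple stays in $Q$, and

$$\big|\tilde\Delta_c[t_1,t_2]-\Delta_c[t_1,t_2]\big|\le C|e|. \tag{6.2}$$

If $|z(t_1)|\le\epsilon_0$, take $e=(0,z(t_1))$. The new motion starts at an equilibrium, so Lemma 1 and (6.2) give the claim.

For the other case, observe that the set of states reached by $K$-motions is bounded. It therefore contains a finite $\epsilon_0$-net. Fix one $K$-motion leading to each point of the net. Their values of $\Delta_c$ are bounded uniformly in $c\in K$. Start the new motion at a nearby net point, and precede it by the fixed motion leading there. Lemma 1 and (6.2) give $\Delta_c[t_1,t_2]\ge-C$, which suffices when $|z(t_1)|>\epsilon_0$. ◁

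Extend a $K$-motion to $t<0$ by its initial equilibrium, with $w=v$. For $0\le\varphi\in C^1_c(\mathbb R)$, apply Lemma 2 to the components of $\{\varphi>\ell\}$ and integrate over $\ell>0$. The area formula gives

$$\int\varphi\,\big(|v-c|-|w-c|\big)dt\le\int\varphi'\,|s-S(c)|\,dt+C\int|\varphi'|\,|z|\,dt. \tag{6.3}$$

This is the counterpart of (2.7), with an error controlled by $z$. The next lemma supplies the strict dissipation that makes the error small.

**Lemma 3.** *For every $M\ge1$ there is $\epsilon_1>0$ with the following property. If the input of a $K$-motion on $[0,T]$ has an $M$-Lipschitz derivative with $|\dot w|\le M$, then for $0<\epsilon\le\epsilon_1$*

$$\int_0^T|\dot w|\,dt\le\epsilon T+2|K|+16M^2\epsilon^{-3}\int_K\Delta_c[0,T]\,dc. \tag{6.4}$$

**Proof.** Fix $c\in K$ and put $h=\epsilon/(2M)$. Let $N_c$ be the number of times at which $w=c$ and $|\dot w|\ge\epsilon$. By Rolle's theorem these times are at least $4h$ apart. Discard the at most two that lie within $h$ of $0$ or $T$, and call the others $t_j$. Define

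$$\delta_j(t)=\frac\epsilon4\,\operatorname{sgn}(\dot w(t_j))\,\big(h^2-(t-t_j)^2\big)_+,\qquad\delta=\sum_j\delta_j.$$

For $|t-t_j|\le h$, the derivative $\dot w$ keeps its sign and $|\dot w|\ge\epsilon/2$. Hence, with norms taken on $[0,T]$,

$$|w+\dot\delta-c|=|w-c|-|\dot\delta|,\qquad\|\dot\delta_j\|_1=\epsilon h^2/2,\qquad\|\delta\|_1\le h\|\dot\delta\|_1.$$

Solve (6.1) with the spacing $s+\delta$ and the same initial state. Write the new speed as $v+x$, so that the new input is $w+\dot\delta+x$. Since $\frac d{dt}|x|\le-\mu|x|+C\epsilon$, the new triple stays in $Q$ when $\epsilon$ is small.

On the support of $\delta_j$, the triple $(s,r,v)$ varies by $O(\epsilon)$. Let $b_j$ be the value of $f_r=F_w$ at time $t_j$ along the original motion. Uniform continuity of $F_w$ gives

$$\dot x=-\alpha(t)x+\sum_jb_j\dot\delta_j+O(|\delta|)+o(1)|\dot\delta|,\qquad\mu\le\alpha(t)\le\Lambda.$$

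Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $c$, $T$ and the motion. The function $\hat x=x-\sum b_j\delta_j$ vanishes at $0$ and satisfies

$$\tfrac d{dt}|\hat x|\le-\mu|\hat x|+C|\delta|+o(1)|\dot\delta|.$$

Consequently $\|x\|_1\le C\|\delta\|_1+o(1)\|\dot\delta\|_1\le\frac14\|\dot\delta\|_1$ for small $\epsilon$.

The spacings at $0$ and $T$ are unchanged. Lemma 1, applied to the new motion, yields

$$0\le\Delta_c-\|\dot\delta\|_1+2\|x\|_1\le\Delta_c-(N_c-2)\frac{\epsilon^3}{16M^2}.$$

Integrating over $c$ and using $\int_KN_c\,dc=\int_{\{|\dot w|\ge\epsilon\}}|\dot w|\,dt$, we obtain (6.4). ◁

**Lemma 4.** *If every vehicle in (2.1) performs a $K$-motion, then $\sum_{i=1}^n\int_0^{nT}|z_i|\,dt\le Cn^{7/4}$, where $C$ depends only on $F,G,K,T$.*

**Proof.** There is $M\ge1$ such that $|\dot v_i|\le M$ for $i\ge1$ and $\dot v_i$ is $M$-Lipschitz for $i\ge2$. Apply Lemma 3 on $[0,nT]$ to vehicles $3,\dots,n$. Their integrals in $\Delta_c$ telescope, so their values of $\Delta_c$ add up to at most $nT|K|+n|S(K)|$. With $\epsilon=\epsilon_1n^{-1/4}$ we get

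$$\sum_{i=2}^{n-1}\int_0^{nT}|\dot v_i|\,dt\le C\big(\epsilon n^2+\epsilon^{-3}n\big)\le Cn^{7/4}. \tag{6.5}$$

Consider a vehicle with $3\le i\le n-1$, and omit the index. Since $f(s,0,G(s))=0$,

$$\mu|z|\le|f(s,0,v)|\le|\dot v|+\Lambda|r|. \tag{6.6}$$

On an interval $I$ of length $3\ell$, with $\ell\ge1$, put $A=\int_I(|\dot v|+|\dot w|)$ and $R=\max_I|r|$. Suppose that $R>2A$. Then $r$ keeps its sign on $I$ and $|r|\ge R/2$. Choose $t'$ and $t''$ in the first and last thirds of $I$ at which $|\dot v|\le A/\ell$. By (6.6),

$$\frac{\ell R}2\min_{S(K)}g\le|G(s(t''))-G(s(t'))|\le A+\frac2\mu\Big(\frac A\ell+\Lambda R\Big)\le\Big(\frac12+\frac{1+2\Lambda}\mu\Big)R.$$

This is impossible for a sufficiently large fixed $\ell$. For that $\ell$ we have $R\le2A$, and (6.6) gives $\int_I|z|\le CA$.

Sum over consecutive intervals and over vehicles, and use (6.5). The incomplete intervals and the three omitted vehicles contribute $O(n)$. ◁

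**Proof of Theorem 1.** By Lemma 1 and induction on $i$, every vehicle performs a $K$-motion. Lemma 4 gives (3.1).

Put $V_i(t)=v_i(nt)$ and $Z_i(t)=z_i(nt)$, extended to $t<0$ by $v^*$ and $0$ respectively. Since $|s_i-S(v_i)|\le C|z_i|$, inequality (6.3) becomes

$$\int\varphi\,\big(|V_i-c|-|V_{i-1}-c|\big)\le\frac1n\int\varphi'\,|S(V_i)-S(c)|+\frac Cn\int|\varphi'|\,|Z_i|. \tag{6.7}$$

We double the time variable, as in [15], [16]. Let $\omega_\nu$ be a standard mollifier of radius $\nu\le1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-3,T+1]$, equal to $1$ on $[-2,T]$, and nonincreasing on $[-2,\infty)$. Set

$$\phi(t,t')=\chi(t)\omega_\nu(t-t'),\qquad U_i=U(i/n,\cdot),\qquad E_i=\iint\phi\,|V_i(t)-U_i(t')|\,dt\,dt'.$$

Use (6.7) in the variable $t$ with $c=U_{i-1}(t')$, and (2.7) in the variable $t'$ with $c=V_i(t)$. In the latter, replacing $U(y,\cdot)$ by $U_{i-1}$ on the right-hand side costs at most $C/(n^2\nu)$. Integrating over the other variable and adding, we find

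$$E_i-E_{i-1}\le\frac1n\iint\chi'(t)\omega_\nu(t-t')\,|S(V_i(t))-S(U_{i-1}(t'))|+\frac C{n\nu}\int_0^{T+1}|Z_i|+\frac C{n^2\nu}.$$

The first term on the right is nonpositive, because both speeds equal $v^*$ wherever $\chi'\omega_\nu>0$. Lemma 4 now gives $E_i\le E_0+Cn^{-1/4}/\nu$ for all $i\le n$.

Finally, $E_i$ differs from $\int\chi|V_i-U_i|$ by at most $\nu\,TV(b)$. The choice $\nu=n^{-1/8}$ proves (3.2). ◁

**Proof of Theorem 2.** In (2.1), replace each input $v_{i-1}$ by its projection onto $K$. By Lemma 1 every vehicle of the modified system stays in $S(K)\times K$. The projections are therefore inactive, and every vehicle of the original ring performs a $K$-motion.

Extend the indices periodically and put $\bar s^n(y,t)=s_{\lceil ny\rceil}(nt)$. Let $0\le\psi\in C_c^1(\mathbb R^2)$. Apply (6.3) to vehicle $i$ with $\varphi(t)=\psi(i/n,t/n)$, divide by $n$, and sum by parts over $i$. By Lemma 4, both the error term and the effect of replacing $v_i$ by $G(s_i)$ tend to zero. For $\kappa\in S(K)$ we obtain

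$$\int_0^\infty\!\!\int\Big(|\bar s^n-\kappa|\psi_t+|G(\bar s^n)-G(\kappa)|\psi_y\Big)dy\,dt+\int|\bar s_0-\kappa|\,\psi(y,0)\,dy\ge-o(1).$$

For $\kappa\notin S(K)$, the left-hand side is the same as for the nearest endpoint of $S(K)$.

Every Young measure generated by a subsequence thus satisfies all Kruzhkov inequalities, including the initial term. For a $C^1$ flux, a boundedly supported Young measure with this property is the Dirac mass at the entropy solution ([7], in the form given in [8]). Hence $\bar s^n\to\bar s$ strongly. Lemma 4 gives the convergence of the speeds. ◁

The counterexamples use two further lemmas, in which (H) is not assumed.

**Lemma 5.** *Let $F$ be regular and put $\Psi=F-g(s)r$, so that $\dot z=-\Psi$. Suppose that there are $\mu_0,\kappa>0$ such that, for all $s$ and all $v,w\in[0,v_{\max}]$,*

$$-kv\le F\le k(v_{\max}-v),\qquad F=-kv\ \text{ if }s\le\lambda, \tag{6.8}$$

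$$2zr-r^2-2z\Psi/\mu_0\le-\kappa(r^2+z^2). \tag{6.9}$$

*Then $F$ is admissible and $L_2$ string stable with $q=0$. Condition (6.9) holds whenever $\Psi=\mu z-er$ with $\mu\ge\mu_0$ and $0\le e\le\mu_0/4$.*

**Proof.** The safety argument follows the idea of [13]. By (6.8), $|F|\le kv_{\max}$ and the speeds remain in $(0,v_{\max})$. The function $h_i=s_i-a-(v_i-v_{i-1})/k$ is positive when $s_i\ge\lambda$. When $s_i\le\lambda$ it satisfies $\dot h_i=v_{i-1}+\dot v_{i-1}/k\ge0$. Hence $h_i$ stays positive. It follows that $\dot s_i>-k(s_i-a)$, and so $s_i>a$.

Let $W=2\int_{S(c)}^s(G-c)+z^2/\mu_0$. By (6.9),

$$\dot W\le(w-c)^2-(v-c)^2-\kappa(r^2+z^2),$$

which gives $L_2$ string stability.

Take $v_0\equiv c$ on the open road and $c=G(L/n)$ on the ring-road. The function $\sum_i W(s_i,v_i)$ is positive definite and proper. Near uniform flow it is comparable to the squared distance from uniform flow. Its derivative is at most $-\kappa\sum(r_i^2+z_i^2)$.

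For fixed $n$, each $|v_i-c|+|G(s_i)-c|$ is bounded by a multiple of $\sum_j(|r_j|+|z_j|)$. On the open road this follows from $v_0=c$. On the ring-road it follows because $c$ lies between the smallest and the largest $G(s_i)$. Since $g(S(c))>0$, we get global asymptotic and local exponential stability. On the ring-road the state space is compact, so these comparisons hold globally and the stability is globally exponential.

For the last assertion, the left-hand side of (6.9) is at most $-r^2+\frac52|zr|-2z^2$, which is negative definite. ◁

**Lemma 6.** *Let $c\in K$, $c>v^*$ and $t_b\ge0$. If $b\ge v^*$ everywhere and $b\ge c$ on $(t_b,\infty)$, then for $T\ge t_b$*

$$\int_0^T\big(U(1,t)-v^*\big)dt\ge(c-v^*)(T-t_b)-\big(S(c)-S(v^*)\big).$$

**Proof.** Integrate the entropy inequality $\partial_y(c-U)_++\partial_t(S(c)-S(U))_+\le0$, using $U=v^*$ for $t<0$. This gives

$$\int_0^T(c-U(1,t))_+\,dt\le(c-v^*)t_b+S(c)-S(v^*).$$

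It remains to note that $U-v^*\ge c-v^*-(c-U)_+$. ◁

**Proof of Theorem 3.** We prescribe a traveling wave that violates the entropy condition, and build the controller around it.

*Step 1: the spacing policy.* Fix $\theta\in(0,1/8]$, small in terms of $p$ as specified in Step 3, and let $\sigma=2/\theta$. Choose $\Phi\in C^\infty(\mathbb R)$ with $\Phi'>0$ and

$$\Phi(t)=1+e^{\sigma(t-1)}\ \ (t\le1),\qquad\Phi(t)=3-e^{-t}\ \ (t\ge2).$$

Put $\Sigma(t)=\lambda+\int_t^{t+1}\Phi$ and $R(t)=\Sigma'(t)=\Phi(t+1)-\Phi(t)$. For $t\le0$ we have

$$R=(e^\sigma-1)\Phi'/\sigma<1,\qquad\Sigma=\lambda+1+R/\sigma.$$

Choose $\rho\ge0$ in $C_c^\infty((-\infty,0))$ with $\max\rho=\theta/2$ and $\rho'\ge-\sigma e^{-\sigma}/4$. Then $Z=\rho R$ satisfies $Z'\ge-\Phi'/4$. Define $G$ on $(\lambda+1,\lambda+3)$ by

$$G(\Sigma(t))=\Phi(t)+Z(t),\qquad\text{so that}\qquad g(\Sigma)R=\Phi'+Z'\ge\tfrac34\Phi'>0. \tag{6.10}$$

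This function is smooth and is affine near both endpoints. Extend it smoothly so that $G=0$ on $(-\infty,\lambda]$, $g>0$ on $(\lambda,\infty)$, $v_{\max}=5$, and $g,g'$ are bounded. Then (2.3) holds for all large $k$.

Set $v^*=1$ and $s^*=\lambda+1$. At a point where $\rho=\theta/2=1/\sigma$, we have $G(\Sigma)-1>R/\sigma=\Sigma-s^*$. Thus there is $c_0\in(1,3)$ with

$$c_0-v^*>S(c_0)-s^*. \tag{6.11}$$

*Step 2: the controller.* We use $(s,r,z)$ as coordinates. With $t=\Sigma^{-1}(s)$, let

$$F_1=g(s)r+\Psi_1,\qquad\Psi_1=\epsilon\,(z-Z(t))-Z'(t).$$

Let $\Gamma=\{(\Sigma(t),R(t)):t\in\operatorname{supp}\rho\}$. For $(s,r)\in\Gamma$ and $\epsilon=0$, (6.10) gives $F_1=\Phi'\in(0,\frac43gr]$. We can therefore fix $\epsilon>0$ and a compact neighborhood $\Gamma'\subset(s^*,\Sigma(0))\times(0,1)$ of $\Gamma$ such that

$$0<F_1<2gr,\ \text{ that is, }\ |\Psi_1|<gr,\qquad\text{on }N=\{(s,r)\in\Gamma',\ |z|\le\theta r\}. \tag{6.12}$$

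The set $N$ corresponds to a compact subset of $\Omega$. Neither $N$ nor $F_1$ depends on $k$.

Let $\chi=\chi_1(s,r)\chi_2(z/r)$, where $\chi_1,\chi_2$ are smooth with values in $[0,1]$. We take $\chi_1=1$ on $\Gamma$, with support in $\Gamma'$. We take $\chi_2=1$ on $[-\theta/2,\theta/2]$, with support in $[-\theta,\theta]$ and $x\chi_2'(x)\le0$. Define

$$F=(1-\chi)F_0+\chi F_1.$$

Write $\mu=k-g(s)$ and $\mu_0=k-g_{\max}$, and take $k$ so large that $\mu_0\theta/2\ge g_{\max}$. Then

$$-(F_w+F_v)=\partial_zF=(1-\chi)\mu+\chi\epsilon-\chi_z\,(\mu z-\Psi_1)>0.$$

Indeed, where $\chi_z\ne0$ we have $|z|\ge\theta r/2$, so both $-\chi_z$ and $\mu z-\Psi_1$ have the sign of $z$. Hence $F$ is regular.

*Step 3: the requirements.* The inequalities on $F$ used in this step are preserved under convex combinations. It suffices to check them for $F_0$ everywhere and for $F_1$ on $N$.

Condition (6.8) follows from $F_0+kv=(k-g)G+gw$ and from (6.12). Condition (6.9) holds for $F_0$ by Lemma 5. For $F_1$ its left-hand side is at most $(4\theta-1)r^2\le-\frac14(r^2+z^2)$. Thus $F$ is admissible and $L_2$ string stable.

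For the $L_\infty$ estimate put $u=v+2z$, so that $\dot u=2gr-F$. Under $F_0$,

$$\dot v=g\,(w-v)+\tfrac\mu2(u-v),\qquad\dot u=g\,(w-u)+\big(\tfrac\mu2-g\big)(v-u).$$

Neither $u$ nor $v$ increases when it is the largest of $u,v,w$, or decreases when it is the smallest. The same is true of $F_1$ on $N$, where $w>\max(u,v)$ and $\dot u,\dot v>0$. Therefore

$$|v(t)-c|\le\max\big(|v(0)-c|,\ |u(0)-c|,\ \|w-c\|_{[0,t],\infty}\big).$$

For the $L_p$ estimate let $\phi(x)=|x-c|^p$ and $\mathcal B(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$. By homogeneity and Taylor's formula, $\mathcal B(y+h,y)$ is comparable to $h^2(|y-c|+|h|)^{p-2}$, with constants depending only on $p$. Hence

$$\mathcal B(y+h_1,y)\le C_p\,|h_1/h_2|^{\min(p,2)}\,\mathcal B(y+h_2,y)\qquad\text{for }|h_1|\le|h_2|,\ h_2\ne0.$$

On $N$ we have $|v-G|\le\theta r$ and $w-G\ge(1-\theta)r$. We choose $\theta$, depending only on $p$, so that $\mathcal B(v,G)\le\frac12\mathcal B(w,G)$ there. By compactness, $\mathcal B(w,G)-\mathcal B(v,G)\ge b_0>0$ on $N$. Also $\mathcal B(v,G)\le A|z|$ for all speeds in $[0,5]$. The constants $b_0$ and $A$ are independent of $k$ and of $c\in[0,5]$.

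The nonnegative function $W=\int_{S(c)}^s\phi'(G)+A|z|/\mu_0$ satisfies, almost everywhere,

$$\dot W-\phi(w)+\phi(v)=\mathcal B(v,G)-\mathcal B(w,G)-A\operatorname{sgn}(z)\Psi/\mu_0.$$

For $\Psi=\mu z$ the right-hand side is nonpositive. For $\Psi=\Psi_1$ it is at most $-b_0+Ag_{\max}/\mu_0$, which is negative for large $k$. Integration gives (2.5) with $q=0$.

*Step 4: failure of the LWR limit.* For any $T_0>0$, the functions

$$\hat s_i(t)=\Sigma(t-i-nT_0),\qquad\hat v_i(t)=\Phi(t-i-nT_0)$$

solve (2.1). Indeed, along them $r=R$, $z=Z$ and $F_1=\Phi'$. On $\operatorname{supp}\rho$ we have $\chi=1$, and elsewhere $F_0=\Phi'$ as well.

Take the leader $v_0^n=\hat v_0\in J$, and start the followers at $(s^*,v^*)$. Choose $t_*<0$ with $N\subset\{s>\Sigma(t_*)\}$. On $[s^*,\Sigma(t_*)]$ we have $F=F_0$, and $G$ is affine with some slope $g_->0$.

Until time $nT_0+t_*$, the speed of the leader lies in $[1,\Phi(t_*)]$. During this period both solutions are given by

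$$\dot v_i=g_-(v_{i-1}-v_i),\qquad s_i=S(v_i),$$

because this system keeps the speeds in that interval. It also does not increase $\max_i|v_i-\hat v_i|$, which is initially at most $e^{-\sigma nT_0}$.

For speeds in $[0,5]$, the right-hand side of (2.1) has a Lipschitz constant $\Lambda$ in the maximum norm that is independent of $n$ and $T_0$. Up to time $n(T_0+1)$, Gronwall's inequality bounds the difference of the two solutions by

$$C\exp\big(-\sigma nT_0+\Lambda(n-t_*)\big).$$

Fix $T_0>\Lambda/\sigma$. Then this bound tends to zero, so $v_n(nt)\to v^*$ for $0\le t<T_0+1$.

The rescaled leaders converge to the step from $1$ to $3$ at time $T_0$. Lemma 6 and (6.11) give $\int_0^{T_0+1}(U(1,t)-v^*)\,dt>0$. Thus $F$ is not LWR-consistent. ◁

The Corollary follows from Theorems 1 and 3.

**Proof of Theorem 4.** We enclose the displacements of the vehicles between two barriers that travel more slowly than the LWR shock.

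*Step 1: the equilibrium.* As $s^*\downarrow\lambda$, the supremum in (4.2) stays bounded away from zero, while $g(s)\to0$ as $s\downarrow\lambda$. So there is $\lambda_1>\lambda$ such that, for every $s^*\in(\lambda,\lambda_1)$, we have $g\le\gamma/2$ on $(-\infty,\lambda_1]$. For these $s^*$ the supremum is attained.

The lines through $(s^*,G(s^*))$ with slope $\gamma(s^*)$ are pairwise distinct, since a chord joining two of these base points has slope at most $\gamma/2$. Their contact sets with the graph of $G$ therefore meet pairwise in at most one point. Only countably many of these sets can have positive measure. Fix $s^*$ whose contact set is null, put $v^*=G(s^*)$, and define

$$H(x)=G(s^*+x)-v^*,\qquad d(x)=1-\frac{H(x)}{\gamma x}\quad(x>0).$$

Then $0\le d\le1$, $d>0$ almost everywhere, and $|xd'(x)|\le g_{\max}/\gamma$. Moreover, $d\ge1/4$ outside some interval $[x_0,x_1]\subset(0,\infty)$. By dominated convergence,

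$$\eta(\varepsilon):=\sup_{X>0}\frac1X\int_0^X\frac{\varepsilon\,dx}{\varepsilon+d(x)}\le4\varepsilon+\frac1{x_0}\int_{x_0}^{x_1}\frac{\varepsilon\,dx}{\varepsilon+d(x)}\longrightarrow0\quad\text{as }\varepsilon\to0. \tag{6.13}$$

*Step 2: the controller.* For small $\varepsilon$, put $\mu_0=4\varepsilon g_{\max}$. Choose a Lipschitz function $\mu$ with $\mu_0\le\mu\le k-g$, equal to $k$ on $(-\infty,\lambda]$ and to $\mu_0$ on $[s^*,\infty)$. The controller (4.1) has $F_w+F_v=-\mu$, satisfies (6.8), and has $\Psi=\mu z-\varepsilon gr$. By Lemma 5 it is admissible and $L_2$ string stable.

Define

$$Y_i(t)=\int_0^t(v_i-v^*),\qquad H_i=H(Y_{i-1}-Y_i),\qquad m_i=H_i-z_i/\varepsilon.$$

Since $s_i-s^*=Y_{i-1}-Y_i$, the platoon equations become

$$\dot Y_i=(1-\varepsilon)H_i+\varepsilon m_i,\qquad\dot m_i=\mu(s_i)(H_i-m_i),\qquad Y_i(0)=m_i(0)=0. \tag{6.14}$$

We have $\mu(s_i)=\mu_0$ whenever $H_i>0$. Variation of constants therefore gives

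$$-kI_i\le m_i\le\mu_0I_i,\qquad I_i(t)=\int_0^t|H_i|. \tag{6.15}$$

*Step 3: the barrier.* Set $1/\tau=\gamma(1-\varepsilon/2)$ and $\kappa=\gamma^2/(16g_{\max})$. Define $P$ and $B$ on $\mathbb R$ by

$$P'=\kappa P\,(\varepsilon+d(P)),\qquad P(0)=1,\qquad B(\xi)=\frac1\tau\int_{-\infty}^\xi P.$$

The function $P$ increases from $0$ to $\infty$. The logarithm of $\varepsilon+d(P)$ is Lipschitz with constant $\kappa g_{\max}/\gamma\le1/(8\tau)$. Thus $\varepsilon+d(P)$ changes by a factor less than $2$ on any interval of length $\tau$.

Write $P=P(\xi)$ and $\bar P=P(\xi+\tau)$. Since $\kappa\tau\le1/8$,

$$\bar P\le P\,e^{(\varepsilon+d(\bar P))/4}\le e^{1/2}P. \tag{6.16}$$

The inequalities $(1-d)e^{d/4}\le1$ and $(1-\varepsilon)e^{\varepsilon/4}\le1-\frac34\varepsilon$ then give

$$(1-\varepsilon)H(\bar P)\le\gamma\big(1-\tfrac34\varepsilon\big)P. \tag{6.17}$$

We also have, with $C$ independent of $\varepsilon$,

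$$\min\big(v_{\max},\,2\gamma B(\xi+\tau)\big)\le CP(\xi). \tag{6.18}$$

This is clear if $P(\xi)\ge x_0/2$. Otherwise $\bar P\le x_0$, so $P'\ge\kappa P/4$ on $(-\infty,\xi+\tau]$ and $B(\xi+\tau)\le4\bar P/(\kappa\tau)$.

*Step 4: comparison.* Choose $t_0$ with $B'(t_0)=v_{\max}$. We claim that, for small $\varepsilon$,

$$|Y_i(t)|<B(t+t_0-i\tau)\qquad\text{for }t\ge0,\quad i=0,\dots,n. \tag{6.19}$$

This holds for $i=0$, and it holds at $t=0$. Suppose that equality first occurs at time $t$, for some $i\ge1$, and put $\xi=t+t_0-i\tau$.

Up to this time we can combine $|H(x)|\le\min(v_{\max},\gamma|x|)$ with (6.18). With constants independent of $\varepsilon$, this gives

$$\varepsilon I_i(t)\le C\varepsilon\int_{-\infty}^\xi P=\frac C\kappa\int_0^{P(\xi)}\frac{\varepsilon\,dx}{\varepsilon+d(x)}\le C\eta(\varepsilon)P(\xi).$$

If $Y_i(t)=B(\xi)$, then $Y_{i-1}-Y_i\le B(\xi+\tau)-B(\xi)\le\bar P$. By (6.13), (6.14), (6.15) and (6.17),

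$$\dot Y_i\le\gamma\big(1-\tfrac34\varepsilon\big)P+C\varepsilon\,\eta(\varepsilon)P<\gamma\big(1-\tfrac12\varepsilon\big)P=B'(\xi).$$

If $Y_i(t)=-B(\xi)$, then $Y_{i-1}-Y_i\ge-\bar P$. Since $g\le\gamma/2$ below $s^*$, (6.15) and (6.16) give

$$\dot Y_i\ge-\tfrac12e^{1/2}\gamma P-Ck\,\eta(\varepsilon)P>-B'(\xi).$$

Both strict inequalities hold once $\varepsilon$ is small, independently of $n$ and of the leader. Each contradicts the choice of $t$ as the first time of equality. This proves (6.19), and (4.3) follows with the constant $B(t_0)$.

*Step 5: failure of the LWR limit.* Let $S(c)$ attain the maximum in (4.2). Choose a smooth nondecreasing $b$, equal to $v^*$ for $t\le0$ and to $c$ for $t\ge t_b$, where $0<t_b<\tau-1/\gamma$. The leaders $v_0^n(t)=b(t/n)$ belong to $J$. By (4.3) and Lemma 6,

$$\int_0^\tau\big(v_n(nt)-v^*\big)dt\to0,\qquad\int_0^\tau\big(U(1,t)-v^*\big)dt\ge(c-v^*)\big(\tau-t_b-1/\gamma\big)>0.$$

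Hence the controller is not LWR-consistent. ◁

## 7. Concluding Remarks

For regular controllers, the exponent in the string stability requirement decides whether the LWR model is guaranteed. With $p=1$, a platoon that starts on the fundamental diagram stays close to it on average and follows the entropy solution, in the settings of Theorems 1 and 2. With any larger exponent, a safe and globally stable platoon can carry waves that the entropy condition excludes.

Three questions remain open. We do not know the optimal rate in (3.2). Our proof tests (H) on inputs outside $J$, and we do not know whether inputs in $J$ alone would suffice. Finally, the policy in Theorem 3 has several inflection points, so $L_\infty$ string stability might still imply LWR-consistency for policies with only one.
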